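# Pseudo-True One-State Models and Hadamard's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Molavi's characterization of the one-state Gaussian models that minimize the Kullback–Leibler divergence rate from a stationary process. The assumptions are those of the original theorem, including a nonsingular variance matrix and a finite entropy rate. In suitable coordinates, a one-state model consists of a scalar ARMA(1,1) series and independent white noises. Hadamard's inequality then identifies the best coordinates. The proof involves no Riccati equation, singular value decomposition, or first-order condition. The same representation gives short proofs of the companion results on variances, on exponentially ergodic processes, and on Markovian $d$-state models when $d=1$ or the lag-one autocovariance is symmetric.

## 1 Introduction

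A forecaster who describes many time series with one latent state must decide which combination of the series to follow and how to extrapolate it. Molavi (2022, Theorem 2) determines both choices for a forecaster who minimizes the Kullback–Leibler divergence rate. The extrapolation rule depends on two scalars, which maximize the largest eigenvalue of an explicit symmetric matrix. The associated eigenvector gives the combination to follow. This is the central characterization of that paper, and it needs no parametric assumption on the true process.

The original proof starts from the steady-state Kalman filter and its algebraic Riccati equation. It reparameterizes the models through a singular value decomposition and checks that the reparameterization can be reversed. It then derives a matrix first-order condition, classifies the solutions, and compares their values.

This paper replaces those steps with two observations. First, after a linear change of variables, a one-state model has independent coordinates, and all but one are white noise. The remaining coordinate is ARMA(1,1), so forecasts and likelihoods are scalar calculations. Second, the divergence rate is a sum of one term per coordinate and a Jacobian term. Hadamard's inequality separates the Jacobian term as well, and what remains is the inequality $k-\log k\geq 1$. The equality cases give all the global minimizers.

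I use no result from Molavi (2022). The proof of the main theorem consists of Lemmas A.1 and A.2 and the inequality (A.5). The rest of the appendix treats the companion results.

**Related Literature.** The results proved here are due to Molavi (2022), whose proof of the main theorem is the only earlier one I know. The objective in (A.4) also occurs in that proof. My contribution is a more direct way to reach this objective and to minimize it.

The ingredients are classical. The reduction of a scalar signal-plus-noise model to ARMA form goes back to Muth (1960) for a random-walk signal; see also Granger and Morris (1976). Box and Tiao (1977) and Peña and Box (1987) split vector series into dynamic and white-noise components. Writing a likelihood in terms of the matrix that separates independent components is standard in source separation (Pham and Garat, 1997). So is the use of Hadamard's inequality in Gaussian diagonalization criteria (Flury and Gautschi, 1986; Pham, 2001).

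Several papers study neighboring problems. Turner and Sahani (2007) obtain slow feature analysis from maximum likelihood in a linear Gaussian state-space model. Mo and Qin (2024) fit a latent vector autoregression with static noise by an iterative algorithm, and their dynamic and static directions are also orthogonal after standardization. Jibetean and van Schuppen (2003) approach divergence-rate model reduction algebraically.

**Outline.** Section 2 fixes the setting. Section 3 states the main theorem and its companions. Section 4 concludes. Complete proofs are in the appendix.

## 2 Framework

This section recalls the setting of Molavi (2022).

### 2.1 Environment

The observable $y_t\in\mathbb R^n$, $t\in\mathbb Z$, has law $\mathbb P$ and expectation operator $\mathbb E$. It is mean-zero, stationary, ergodic, and purely non-deterministic. It has finite second moments, finite-dimensional densities $f$, and a finite entropy rate. It need not be Gaussian.

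Write $\Gamma_l\equiv\mathbb E[y_ty_{t-l}']$. As in the original theorem, $\Gamma_0$ is nonsingular. The standardized observable and the *autocorrelation matrices* are

$$
\tilde y_t\equiv\Gamma_0^{-1/2}y_t,\qquad C_l\equiv\tfrac12\,\Gamma_0^{-1/2}(\Gamma_l+\Gamma_l')\,\Gamma_0^{-1/2}.
$$

For a unit vector $u$, the number $u'C_lu$ is the lag-$l$ autocorrelation of $u'\tilde y_t$. The spectral radius of $C_l$ therefore satisfies $\rho(C_l)\le1$. Pure non-determinism implies $C_l\to0$. This in turn implies $\rho(C_1)<1$, since otherwise some unit $u$ would satisfy $u'\tilde y_t=\pm u'\tilde y_{t-1}$ and hence $|u'C_lu|=1$ for all $l$. Only the companion results use these last two facts.

### 2.2 Simple Models

A *$d$-state model* $\theta=(A,B,Q,R)$ assigns to $y_t$ the stationary law generated by

$$
z_t=Az_{t-1}+w_t,\qquad y_t=B'z_t+v_t,
$$

with $z_t\in\mathbb R^d$. The noises $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$ are independent of each other and over time. The restrictions are $\rho(A)<1$, $Q\succ0$, and $R\succeq0$. I write $E_t^\theta$ for the model's linear forecast given $y_t,y_{t-1},\dots$.

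### 2.3 The Notion of Fit

The Kullback–Leibler divergence rate of a model with densities $f^\theta$ is

$$
\operatorname{KLDR}(\theta)\equiv\lim_{N\to\infty}\frac1N\,\mathbb E\left[\log\frac{f(y_1,\dots,y_N)}{f^\theta(y_1,\dots,y_N)}\right].
$$

It is $+\infty$ if the model gives $y_t$ a singular variance matrix, so such models can be discarded. A $d$-state model is *pseudo-true* if no other $d$-state model has a smaller divergence rate.

## 3 Characterization of Pseudo-True Models

The assumptions of Section 2 are in force throughout.

### 3.1 Pseudo-True One-State Models

For $(a,\eta)\in[-1,1]\times[0,1]$ with $|a\eta|<1$, define

$$
\Omega(a,\eta)\equiv-\frac{a^2(1-\eta)^2}{1-a^2\eta^2}\,I+\frac{2(1-\eta)(1-a^2\eta)}{1-a^2\eta^2}\sum_{\tau=1}^\infty a^\tau\eta^{\tau-1}C_\tau, \tag{1}
$$

with $0^0=1$. The formula is indeterminate at the corners $(\pm1,1)$. There I set $\Omega=0$, which is its value on the rest of the edge $\eta=1$ and, by the proof of Theorem 2, its continuous extension. Let $\lambda(a,\eta)$ denote the largest eigenvalue of $\Omega(a,\eta)$.

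The main result is the following:

**Theorem 1** (Molavi, 2022, Theorem 2). *Let $\theta$ be a pseudo-true one-state model. There are a maximizer $(a,\eta)$ of $\lambda$ over $[-1,1]\times[0,1]$ and a unit eigenvector $u$ of $\Omega(a,\eta)$ with eigenvalue $\lambda(a,\eta)$ such that, for all $s\ge1$,*

$$
E_t^\theta[y_{t+s}]=a^s(1-\eta)\,qp'\sum_{\tau=0}^\infty(a\eta)^\tau y_{t-\tau},\qquad p=\Gamma_0^{-1/2}u,\quad q=\Gamma_0^{1/2}u. \tag{2}
$$

The proof explains the matrix $\Omega$. The pair $(a,\eta)$ specifies a scalar forecasting rule with geometrically declining weights. Applied to the unit-variance series $u'\tilde y_t$, this rule has mean-squared error $1-u'\Omega(a,\eta)u$. A pseudo-true model picks the series and the rule that make this error smallest. It treats the orthogonal directions as white noise.

The next result supplies existence and a converse. Its second part is Theorem 3 of Molavi (2022).

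**Theorem 2.**

*(a) The function $\lambda$ attains its maximum on $[-1,1]\times[0,1]$, and every maximizer has $|a|<1$ or $\eta=1$. For every maximizer and every unit eigenvector $u$ with eigenvalue $\lambda(a,\eta)$, some pseudo-true one-state model has the forecasts (2).*

*(b) Every pseudo-true one-state model satisfies $E^\theta[y_ty_t']=\Gamma_0$.*

Both the bound on $|a|$ and the variance identity come from least squares. With the product $a\eta$ held fixed, choosing $a$ amounts to regressing a filtered series on its own lag.

### 3.2 Pseudo-True One-State Models Under Exponential Ergodicity

The true process is called *exponentially ergodic* if $\rho(C_l)\le\rho(C_1)^l$ for every $l\geq 1$. For such processes the forecasts have a closed form:

**Theorem 3** (Molavi, 2022, Theorem 4). *If $\mathbb P$ is exponentially ergodic, every pseudo-true one-state model satisfies*

$$
E_t^\theta[y_{t+s}]=a^s\,\Gamma_0^{1/2}uu'\,\Gamma_0^{-1/2}y_t,\qquad s\geq 1,
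$$

*for some scalar $a$ and unit vector $u$ with $C_1u=au$ and $|a|=\rho(C_1)$.*

The proof compares the true process with a scalar AR(1), whose best forecast uses only the latest observation.

### 3.3 Pseudo-True Markovian $d$-State Models

A model is *Markovian* if it makes $y_t$ a Markov process. The change of variables and Hadamard's inequality also apply to these models:

**Theorem 4** (Molavi, 2022, Theorem 5). *Let $d\le n$, and assume that $d=1$ or $\Gamma_1=\Gamma_1'$. If $\theta$ minimizes the divergence rate among Markovian $d$-state models, then $E^\theta[y_ty_t']=\Gamma_0$ and*

$$
E_t^\theta[y_{t+s}]=\sum_{i=1}^d a_i^s\,\Gamma_0^{1/2}u_iu_i'\,\Gamma_0^{-1/2}y_t,\qquad s\geq 1.
$$

*Here $a_1,\dots,a_d$ are $d$ eigenvalues of $C_1$ of greatest magnitude, counted with multiplicity, and $u_1,\dots,u_d$ are corresponding orthonormal eigenvectors.*

## 4 Conclusion

Choosing a one-state model amounts to choosing a coordinate system and a scalar ARMA(1,1) model. For each scalar model, Hadamard's inequality shows that the best coordinates are uncorrelated under the true process. The first of them is the series that the scalar model predicts best. These two facts account for the eigenvalue characterization.

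## Appendix A: Proofs

Throughout, $L$ is the lag operator, $e_1$ is the first coordinate vector, and a *standard noise* is an i.i.d. $\mathcal N(0,1)$ sequence. The columns of an $n\times n$ matrix $S$ are $S_1,\dots,S_n$. I use two inequalities:

- For $k>0$, $k-\log k\ge1$, with equality if and only if $k=1$.
- For invertible $S$, $\det(S'S)\le\prod_i\|S_i\|^2$, with equality if and only if the columns are orthogonal. This is Hadamard's inequality (Horn and Johnson, 2013, Section 7.8).

### Proof of Theorem 1

Take $|a|<1$, $\eta\in[0,1]$, and an invertible matrix $S$. Let $P(a,\eta,S)$ be the stationary law of $y_t$ under which the coordinates of $x_t\equiv S'\tilde y_t$ satisfy

$$
(1-aL)x_{1t}=(1-a\eta L)\varepsilon_t,\qquad \varepsilon_t,x_{2t},\dots,x_{nt}\ \text{independent standard noises}. \tag{A.1}
$$

The first lemma shows that these laws are the models to be compared.

**Lemma A.1.** *The laws of one-state models with nonsingular variance are exactly the laws $P(a,\eta,S)$.*

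*Proof.* Normalize spectral densities so that a standard noise has density one. Expanding the squares shows that, for $|\zeta|=1$,

$$
\frac{|1-a\eta\zeta|^2}{|1-a\zeta|^2}=\eta+\frac{(1-\eta)(1-a^2\eta)}{|1-a\zeta|^2}. \tag{A.2}
$$

Thus $x_{1t}$ in (A.1) has the law of a multiple of a Gaussian AR(1) plus independent Gaussian white noise. Since $y_t$ is a linear image of $x_t$, the law $P(a,\eta,S)$ is a one-state model. Its variance is nonsingular.

Conversely, take a one-state model with nonsingular variance, and write $a=A$ and $b=B'$. Then $bb'+R\succ0$. Multiplying $(bb'+R)^{-1/2}$ on the left by a suitable orthogonal matrix gives a matrix $T$ with

$$
Tb=\beta e_1,\qquad TRT'=I-\beta^2e_1e_1'
$$

for some scalar $\beta$. The coordinates of $Ty_t=\beta z_te_1+Tv_t$ are therefore independent Gaussian processes, and all but the first are standard noises. The first has spectral density $\alpha+\gamma/|1-a\zeta|^2$, where $\alpha,\gamma\ge0$ are not both zero.

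As $\eta$ goes from $0$ to $1$, the point $\big(\eta,(1-\eta)(1-a^2\eta)\big)$ moves continuously from $(0,1)$ to $(1,0)$ in the nonnegative quadrant and avoids the origin. It therefore meets the ray through $(\alpha,\gamma)$. After the first row of $T$ is rescaled, the first coordinate has spectral density (A.2). Take $S'=T\Gamma_0^{1/2}$. ∎

The second lemma computes the divergence rate. In (A.1), $\varepsilon_t=h(L)x_{1t}$, where

$$
h(L)\equiv\frac{1-aL}{1-a\eta L}=\sum_{j\ge0}h_jL^j,\qquad h_0=1,\quad h_j=-(1-\eta)a^j\eta^{j-1}\ \ (j\ge1).
$$

**Lemma A.2.** *Whenever $|a\eta|<1$, the variance of $h(L)\tilde y_t$ under the true process is*

$$
\operatorname{Var}\big(h(L)\tilde y_t\big)=I-\Omega(a,\eta). \tag{A.3}
$$

*Up to an additive constant that does not depend on the model, twice the divergence rate of $P(a,\eta,S)$ is*

$$
J(a,\eta,S)\equiv S_1'\big(I-\Omega(a,\eta)\big)S_1+\sum_{i=2}^n\|S_i\|^2-\log\det(S'S). \tag{A.4}
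$$

*Proof.* The variance in (A.3) equals $c_0I+2\sum_{l\ge1}c_lC_l$, where $c_l=\sum_{j\ge0}h_jh_{j+l}$. For $l\ge1$ we have $h_{j+l}=(a\eta)^jh_l$. Summing geometric series gives

$$
c_0=1+\frac{a^2(1-\eta)^2}{1-a^2\eta^2},\qquad c_l=h(a\eta)\,h_l=\frac{1-a^2\eta}{1-a^2\eta^2}\,h_l\quad(l\geq 1).
$$

Comparison with (1) proves (A.3).

Because the entropy rate is finite, twice the divergence rate is a constant plus the limit of $-\frac2N\mathbb E\log f^\theta(y_1,\dots,y_N)$. Change variables from $y_t$ to $x_t$ and drop constants. The Jacobian contributes $-\log\det(S'S)$. Each coordinate $i\ge2$ contributes $\mathbb E[x_{it}^2]=\|S_i\|^2$. It remains to check that the first coordinate contributes $\mathbb E[\varepsilon_t^2]$, where $\varepsilon_t\equiv h(L)x_{1t}$. By (A.3), this quantity is $S_1'(I-\Omega)S_1$.

This is the usual check that initial conditions do not matter. The truncated residuals

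$$
\hat\varepsilon_t\equiv\sum_{j=0}^{t-1}h_jx_{1,t-j}=\varepsilon_t+(a\eta)^{t-1}m,\qquad m\equiv a(1-\eta)\sum_{\tau\ge0}(a\eta)^\tau x_{1,-\tau},
$$

for $1\le t\le N$, are a transformation of $(x_{11},\dots,x_{1N})$ with unit Jacobian. Under the model, $m$ is independent of $\varepsilon_1,\dots,\varepsilon_N$. Hence $\hat\varepsilon\sim\mathcal N(0,I+gg')$, where $g_t=(a\eta)^{t-1}\sqrt{E^\theta[m^2]}$. Minus twice the log density is

$$
N\log2\pi+\|\hat\varepsilon\|^2+\log(1+\|g\|^2)-\frac{(g'\hat\varepsilon)^2}{1+\|g\|^2}.
$$

Under $\mathbb P$, the process $\varepsilon_t$ is stationary and $\hat\varepsilon_t-\varepsilon_t\to0$ in mean square. Thus $\mathbb E\|\hat\varepsilon\|^2/N\to\mathbb E[\varepsilon_t^2]$. The last two terms have bounded expectations, because $\sum_{t\geq1}|g_t|<\infty$ and $\sup_t\mathbb E[\hat\varepsilon_t^2]<\infty$. Dividing by $N$ completes the proof. ∎

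**Proof of Theorem 1.** Fix $|a|<1$ and $\eta\in[0,1]$, and write $\lambda=\lambda(a,\eta)$. The filter $h(L)$ has an absolutely summable inverse, so it cannot annihilate a nonzero series $u'\tilde y_t$. By (A.3), $\lambda<1$.

The bound $S_1'\Omega S_1\le\lambda\|S_1\|^2$, Hadamard's inequality, and $k-\log k\ge1$ give

$$
\begin{aligned}
J(a,\eta,S)&\ge\Big[(1-\lambda)\|S_1\|^2-\log\|S_1\|^2\Big]+\sum_{i=2}^n\Big[\|S_i\|^2-\log\|S_i\|^2\Big]\\
&\ge n+\log(1-\lambda).
\end{aligned} \tag{A.5}
$$

Equality holds throughout if and only if

$$
S_1=\frac{u}{\sqrt{1-\lambda}},\qquad \Omega(a,\eta)u=\lambda u,\qquad u,S_2,\dots,S_n\ \text{orthonormal}. \tag{A.6}
$$

Such an $S$ always exists. By the two lemmas, the pseudo-true models are therefore exactly the laws $P(a,\eta,S)$ for which $(a,\eta)$ maximizes $\lambda$ over $(-1,1)\times[0,1]$ and $S$ satisfies (A.6).

For each fixed $\eta<1$, the matrix $\Omega(a,\eta)$ is continuous in $a\in[-1,1]$, and for $\eta=1$ it is identically zero. A maximizer over $(-1,1)\times[0,1]$ is thus also a maximizer over $[-1,1]\times[0,1]$.

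Finally, under (A.1) the forecasts of $x_{2t},\dots,x_{nt}$ vanish, and

$$
E_t^\theta[x_{1,t+s}]=a^{s-1}\big(1-h(L)\big)x_{1,t+1}=a^s(1-\eta)\sum_{\tau\ge0}(a\eta)^\tau x_{1,t-\tau}.
$$

By (A.6), $\tilde y_t=u\,(u'\tilde y_t)+\sum_{i\ge2}S_ix_{it}$, and $u'\tilde y_t$ is a multiple of $x_{1t}$. Hence

$$
E_t^\theta[\tilde y_{t+s}]=a^s(1-\eta)\,uu'\sum_{\tau\ge0}(a\eta)^\tau\tilde y_{t-\tau}.
$$

Multiplying by $\Gamma_0^{1/2}$ gives (2). ∎

### Proof of Theorem 2

**Part (a).** The series in (1) converges locally uniformly where $|a\eta|<1$, so $\Omega$ is continuous there. For $\eta<1$,

$$
\rho\big(\Omega(a,\eta)\big)\le(1-\eta)\Big(1+2\sum_{\tau\ge1}\eta^{\tau-1}\rho(C_\tau)\Big).
$$

The right side tends to zero as $\eta\to1$, because $C_\tau\to0$. So $\Omega$ is continuous on the whole rectangle, and $\lambda$ attains its maximum.

Take a maximizer with $\eta<1$ and a corresponding unit eigenvector $u$. Set $\xi_t\equiv(1-a\eta L)^{-1}u'\tilde y_t$, and let $r$ be its true lag-one autocorrelation. Then $|r|<1$. Otherwise $\xi_t=\pm\xi_{t-1}$, so $u'\tilde y_t=\pm u'\tilde y_{t-1}$, which contradicts $\rho(C_1)<1$.

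For every $\tilde a\in[-1,1]$ close to $a$, there is $\tilde\eta\in[0,1]$ with $\tilde a\tilde\eta=a\eta$: take $\tilde\eta=0$ if $a\eta=0$ and $\tilde\eta=a\eta/\tilde a$ otherwise. By (A.3),

$$
1-u'\Omega(\tilde a,\tilde\eta)u=\mathbb E\big[(\xi_t-\tilde a\xi_{t-1})^2\big]=\mathbb E[\xi_t^2]\,\big(1-r^2+(\tilde a-r)^2\big).
$$

By optimality, this quadratic has a local minimum on $[-1,1]$ at $\tilde a=a$. Therefore

$$
a=r\in(-1,1),\qquad 1-\lambda(a,\eta)=(1-a^2)\,\mathbb E[\xi_t^2]. \tag{A.7}
$$

A maximizer with $\eta=1$ can be replaced by $(0,1)$ without changing $\Omega$ or (2). In either case, choosing $S$ as in (A.6) gives the required pseudo-true model.

**Part (b).** Take a pseudo-true model $P(a,\eta,S)$. By (A.1) and (A.6), it suffices to show that the model gives $u'\tilde y_t$ unit variance. If $\eta=1$, then $\lambda=0$ and $u'\tilde y_t$ is a standard noise under the model.

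If $\eta<1$, the model makes $\xi_t$ an AR(1) with coefficient $a$ and innovation variance $1-\lambda$. By (A.7), the model and the true process agree on the variance and lag-one autocovariance of $\xi_t$. They therefore agree on the variance of $u'\tilde y_t=\xi_t-a\eta\xi_{t-1}$. ∎

### Proof of Theorem 3

Let $(a,\eta,u)$ be as in the proof of Theorem 1, and put $r=\rho(C_1)<1$. If $a_1$ is an eigenvalue of $C_1$ with $|a_1|=r$, then $r^2$ is an eigenvalue of $\Omega(a_1,0)=2a_1C_1-a_1^2I$. So $\lambda(a,\eta)\ge r^2$.

Let $\xi_t$ now be a unit-variance Gaussian AR(1) with coefficient $r$, and let $\bar h$ be the filter $h$ with $|a|$ in place of $a$. Exponential ergodicity gives $a^\tau u'C_\tau u\le|a|^\tau r^\tau$. Substituting this in (1) and applying (A.3) to $\xi_t$ yields

$$
1-\lambda(a,\eta)\ge\operatorname{Var}\big(\bar h(L)\xi_t\big)=1-r^2+\operatorname{Var}\Big(\big(\bar h(L)-1+rL\big)\xi_t\Big).
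$$

The equality holds because $\xi_t-r\xi_{t-1}$ is orthogonal to the past. The last variance must thus vanish. Since $\xi_t$ has a positive spectral density, $\bar h(L)=1-rL$. Comparing coefficients gives $|a|(1-\eta)=r$ and $a^2\eta(1-\eta)=0$.

If $r>0$, then $\eta=0$ and $|a|=r$, and $\Omega(a,0)u=r^2u$ becomes $C_1u=au$. If $r=0$, then $C_1=0$ and the forecasts (2) vanish, so the claimed formula holds with $a=0$. ∎

### Proof of Theorem 4

Take a Markovian $d$-state model with nonsingular variance. The matrices $B'B+R$ and $B'QB+R$ have the same kernel as that variance, so they are positive definite. As in Lemma A.1, choose $T$ such that $T(B'B+R)T'=I$ and the last $n-d$ rows of $TB'$ vanish. Then $TRT'=I-TB'BT'$ is block diagonal. The last $n-d$ coordinates of $Ty_t$ are standard noises, independent of each other and of the first $d$.

After an invertible transformation of the first block, the two blocks can be written as $x_t=U'\tilde y_t$ and $W'\tilde y_t$, where $U'U=I$ and $S=(U\;\,W)$ is invertible. Under the model, $x_t$ is a stationary Gaussian Markov process. So $x_t-Mx_{t-1}$ is i.i.d. $\mathcal N(0,V)$ and independent of the past, for some $M$ and $V$. Moreover $V\succ0$, because the variance of $y_t$ given its past is at least $B'QB+R$.

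Under $\mathbb P$, we have $\mathbb E[x_tx_t']=I$. Either hypothesis of the theorem gives $\mathbb E[x_tx_{t-1}']=X\equiv U'C_1U$, and $\rho(X)<1$. By the Markov factorization of the density, twice the divergence rate is a constant plus

$$
\Big[\log\det V+\operatorname{tr}\Big(V^{-1}\big(I-X^2+(M-X)(M-X)'\big)\Big)\Big]+\Big[\operatorname{tr}(W'W)-\log\det(S'S)\Big].
$$

In the first bracket, apply $k-\log k\ge1$ to the eigenvalues of $V^{-1}(I-X^2)$. Bound the second bracket as in (A.5). The sum is at least $n+\log\det(I-X^2)$, with equality if and only if $M=X$, $V=I-X^2$, and $S$ is orthogonal.

For every $U$ with $U'U=I$, these conditions describe the Markovian $d$-state model

$$
A=X,\quad Q=I-X^2,\quad B'=\Gamma_0^{1/2}U,\quad R=\Gamma_0^{1/2}(I-UU')\Gamma_0^{1/2}.
$$

This model has variance $\Gamma_0$ and forecasts $E_t^\theta[\tilde y_{t+s}]=UX^sU'\tilde y_t$.

It remains to minimize $\det(I-X^2)$ over $U$. Order the eigenvalues of $C_1$ so that $a_1^2\ge\dots\ge a_n^2$. The matrix

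$$
U'C_1^2U-X^2=U'C_1(I-UU')C_1U
$$

is positive semidefinite, and it vanishes exactly when the range of $U$ is invariant under $C_1$. The Poincaré separation theorem (Horn and Johnson, 2013, Section 4.3) says that, for symmetric $H$ and $U'U=I$, the $i$th largest eigenvalue of $U'HU$ is at most that of $H$. Taking $H=C_1^2$ gives

$$
\det(I-X^2)\ge\det(I-U'C_1^2U)\ge\prod_{i=1}^d(1-a_i^2).
$$

Equality holds throughout exactly when the range of $U$ is spanned by eigenvectors of $C_1$ whose squared eigenvalues are $a_1^2,\dots,a_d^2$. Diagonalizing $X$, and relabeling eigenvalues of equal magnitude if necessary, gives $UX^sU'=\sum_{i=1}^da_i^su_iu_i'$. ∎
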